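\documentclass[10pt]{amsart}
\usepackage{enumerate}
\usepackage{amssymb}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\1{\mathbf{1}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\eps{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Time-dependent uniform empirical processes, one level at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Let $\{X_t:t\in E\}$, with $E$ countable, have uniform $(0,1)$ marginals, and let $\nu_n(t,x)$ be the empirical process of the functions $\1_{X_t\le x}-x$. We determine how far $\nu_n$ is controlled by its restrictions to single levels $x$. The largest possible ratio of $\E\sup_{t,x}|\nu_n|$ to $\sup_x\E\sup_t|\nu_n|$ is $\log^*n-\log^*\log^*n+O(1)$, where $\log^*$ is the inverse of the tower function. A CLT at every level, even one that is uniform in the level, does not imply the CLT in $\ell^\infty(E\times[0,1])$. It does so if the common modulus of continuity of the Gaussian limits is summable along the reciprocals of $2,2^2,2^{2^2},\dots$. Examples show that this summability cannot be relaxed.
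\end{abstract}
\maketitle

\section{Introduction}

For an iid uniform sample, little is lost in passing from one level $x$ of the empirical process to all levels at once. The binomial central limit theorem (CLT) becomes Donsker's theorem \cite{Don}, and by \cite{DKW} the expected maximum over $x$ is within a constant factor of the expected absolute value at $x=1/2$. Now let $X=\{X_t:t\in E\}$ be a \emph{uniform process}, which means that every $X_t$ is uniform on $(0,1)$. Its iid copies $X^1,X^2,\dots$ define
\[
 \nu_n(t,x):=n^{-1/2}\sum_{i=1}^n(\1_{X^i_t\le x}-x),\qquad t\in E,\quad x\in[0,1].
\]
Kuelbs, Kurtz and Zinn \cite{KKZ} proved a CLT for such time-dependent processes under an assumption on the oscillation of the paths. Yang \cite{Yang} treated $w(x)\nu_n(t,x)$ for suitable weights $w$. The main hypothesis there, the WL-condition, amounts to
\begin{equation}\label{eq:WL}
 \P\big(\1_{X_s\le x}\ne\1_{X_t\le x}\text{ for some $s$ with }\rho(s,t)\le\eps\big)\le L\eps^2/w(x)^2
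\end{equation}
for all $t,x,\eps$, where $\rho$ is the $L_2$ distance of a bounded, uniformly continuous Gaussian process on $E$. Both proofs go through \cite{AGOZ}.

Unlike the hypothesis of \cite{KKZ}, inequality \eqref{eq:WL} involves one level at a time. The levels are tied together only by the use of the same $\rho$ for all of them. We ask whether such a tie is needed. If the processes $\nu_n(\cdot,x)$ are bounded, or satisfy the CLT, uniformly in $x$, must the same hold for $\nu_n$ on $E\times[0,1]$?

The answer is no, but the failure is extremely slow and can be measured exactly. For countable $E$ put
\begin{equation}\label{eq:KM}
 K_n:=\E\sup_{t,x}|\nu_n(t,x)|,\qquad M_n:=\sup_x\E\sup_t|\nu_n(t,x)|.
\end{equation}
Let $\tau_0=1$, $\tau_{k+1}=2^{\tau_k}$ and $\log^*u:=\min\{k\ge0:\tau_k\ge u\}$. We prove that
\begin{equation}\label{eq:ratio}
 \sup_X\frac{K_n}{M_n}=\log^*n-\log^*\log^*n+O(1),
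\end{equation}
where $X$ runs over all uniform processes on countable sets. We also prove that a CLT which holds uniformly in the level implies the joint CLT when $\sum_k\omega(1/\tau_k)<\infty$. Here $\omega$ is the common modulus of continuity, in mean, of the Gaussian limits at the single levels. This test is sharp. The same test decides when $\rho$ in the unweighted form of \eqref{eq:WL} may depend on $x$. Our positive results are for $w\equiv1$. The obstruction already occurs at levels between $1/4$ and $3/4$, where weights play no part.

The only earlier comparison of $K_n$ with $M_n$ for arbitrary $X$ that we know is $K_n\le2M_n+C\sqrt{\log 2n}$, which follows from concentration and a union bound. Bartl and Mendelson \cite{BM} bound uniform Kolmogorov distances for processes with subexponential increments and bounded densities. Like \cite{KKZ} and \cite{Yang}, they chain in one distance on $E$ that serves every level. For Gaussian processes on product sets, Fernique passed from the sections to the whole process under stationarity or a hypothesis replacing it; see \cite{Fer} and also \cite{Bed}.

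Section~\ref{s:pre} collects the known inequalities that we use. Section~\ref{s:main} contains the upper bound in \eqref{eq:ratio} and the CLT. Section~\ref{s:ex} constructs the processes that show both to be sharp.

\section{Preliminaries}\label{s:pre}

Throughout, $E$ is countable, so all suprema below are measurable. The letter $C$ denotes an absolute constant whose value may vary, and $\log$ is the natural logarithm. Balls are closed, and $N(E,d,\delta)$ is the least number of $d$-balls of radius $\delta$ that cover $E$.

For a square integrable random variable $f$ on the probability space of $X$, we write $\nu_n(f):=n^{-1/2}\sum_{i\le n}(f^i-\E f)$, where $f^i$ is computed on the $i$th copy of that space. We let $G(f)$ be the centered Gaussian process, linear in $f$, with $\E G(f)^2=\Var f$. With $f_{t,x}:=\1_{X_t\le x}-x$ we have $\nu_n(t,x)=\nu_n(f_{t,x})$. Put $G(t,x):=G(f_{t,x})$ and $d_x(s,t):=\|f_{s,x}-f_{t,x}\|_2$. Then $d_x\le1$, and uniformity of the marginals gives
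\begin{equation}\label{eq:holder}
 \|f_{t,x}-f_{t,y}\|_2\le|x-y|^{1/2},\qquad d_y\le d_x+2|x-y|^{1/2}.
\end{equation}

\begin{definition}
We say that $X$ satisfies the \emph{joint CLT} if $\nu_n$ converges weakly in $\ell^\infty(E\times[0,1])$ to a tight limit. We call the class $\{f_{t,x}\}$ \emph{pre-Gaussian} if $G(t,x)$ has a version whose paths are bounded and uniformly continuous for its $L_2$ distance.
\end{definition}

An increasing sequence $(\mathcal A_i)_{i\ge0}$ of partitions of a set $T$ is \emph{admissible} if $|\mathcal A_0|=1$ and $|\mathcal A_i|\le2^{2^i}$. The cell of $\mathcal A_i$ containing $t$ is denoted by $A_i(t)$. The next theorem gathers Gaussian concentration, Sudakov's minoration and the majorizing measure theorem.

\begin{theorem}[{see \cite[Chapters 3 and 5]{BLM} and \cite[Chapter 2]{Tal}}]\label{thm:gauss}
Let $\{g_t:t\in T\}$ be a sample bounded centered Gaussian process on a countable set, which we equip with the $L_2$ distance. Let $Z=\sup_tg_t$ and $\sigma\ge\sup_t\|g_t\|_2$.
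\begin{enumerate}[\upshape(i)]
\item $\Var Z\le\sigma^2$ and $\P(Z>\E Z+u)\le e^{-u^2/2\sigma^2}$ for $u>0$. For any $N$ such suprema $Z_1,\dots,Z_N$ with a common $\sigma$,
\begin{equation}\label{eq:gmax}
 \E\max_jZ_j\le\max_j\E Z_j+\sigma\sqrt{2\log N}.
\end{equation}
\item If $T$ contains $N$ points at mutual distances greater than $\delta$, then $\delta\sqrt{\log N}\le C\,\E Z$. Hence $T$ is covered by at most $\exp(C(\E Z)^2/\delta^2)$ balls of radius $\delta$.
\item Some admissible sequence satisfies $\sup_t\sum_i2^{i/2}\diam A_i(t)\le C\,\E Z$.
\end{enumerate}
\end{theorem}

We need Ossiander's bracketing bound \cite{Oss} in the form given by Talagrand.

\begin{theorem}[{\cite[Section 9.1]{Tal}}]\label{thm:bracket}
For a countable family $\{f_t:t\in T\}$ in $L_2$, any admissible sequence and any $n$,
\[
 \E\sup_{s,t}|\nu_n(f_s-f_t)|\le C\sup_t\sum_{i\ge0}2^{i/2}\Big\|\sup_{s,s'\in A_i(t)}|f_s-f_{s'}|\Big\|_2 .
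\]
\end{theorem}

The last two tools are routine consequences of Talagrand's concentration inequality and of Lindeberg's method. Their proofs are recalled in the appendix.

\begin{lemma}\label{lem:conc}
Let $\mathcal F_1,\dots,\mathcal F_N$ be countable classes of variables with $|f|\le2$ and $\Var f\le\sigma^2$, and let $Z_j=\sup_{f\in\mathcal F_j}|\nu_n(f)|$. Then
\[
 \E\max_jZ_j\le2\max_j\E Z_j+C\sigma\sqrt{\log2N}+Cn^{-1/2}\log2N .
\]
\end{lemma}

\begin{lemma}\label{lem:lind}
If $|f_1|,\dots,|f_N|\le2$, then
\[
 \big|\E\max_j\nu_n(f_j)-\E\max_jG(f_j)\big|\le Cn^{-1/6}(\log2N)^{3/2}.
\]
\end{lemma}

\section{From single levels to the time-dependent empirical process}\label{s:main}

The oscillation within one level is measured by
\begin{align*}
 \omega_n(\delta)&:=\sup_x\E\sup_{d_x(s,t)\le\delta}|\nu_n(s,x)-\nu_n(t,x)|,\\
 \omega(\delta)&:=\sup_x\E\sup_{d_x(s,t)\le\delta}|G(s,x)-G(t,x)|.
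\end{align*}
The CLT in $\ell^\infty(E)$ at a fixed level is equivalent to total boundedness together with asymptotic equicontinuity in mean \cite[Corollary 2.3.12]{VW}. We require both to be uniform in the level.

\begin{definition}
A uniform process satisfies the \emph{levelwise CLT} if
\[
 \sup_xN(E,d_x,\delta)<\infty\ \text{ for all }\delta>0,\qquad\lim_{\delta\to0}\limsup_{n\to\infty}\omega_n(\delta)=0 .
\]
\end{definition}

\begin{definition}
A uniform process satisfies the \emph{levelwise WL-condition} if there are centered Gaussian processes $H_x$ on $E$, $x\in[0,1]$, with $L_2$ distances $\rho_x$, such that $\Gamma:=1+\sup_x\E\sup_t|H_x(t)|$ is finite and, for all $t$, $x$ and $\eps>0$,
\begin{equation}\label{eq:LWL}
 \P\big(f_{s,x}\ne f_{t,x}\text{ for some $s$ with }\rho_x(s,t)\le\eps\big)\le\eps^2 .
\end{equation}
In that case we put $\theta(\delta):=\sup_x\E\sup_{\rho_x(s,t)\le\delta}|H_x(s)-H_x(t)|$.
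\end{definition}

The constant $L$ of \eqref{eq:WL} has been absorbed into $H_x$. We can now state the main results.

\begin{theorem}\label{thm:ineq}
For every uniform process on a countable set and every $n\ge1$,
\[
 K_n\le(\log^*n-\log^*\log^*n+C)\,M_n .
\]
\end{theorem}

\begin{theorem}\label{thm:clt}
Let $X$ be a uniform process on a countable set.
\begin{enumerate}[\upshape(i)]
\item $X$ satisfies the joint CLT if and only if it satisfies the levelwise CLT and $\{f_{t,x}\}$ is pre-Gaussian.
\item If $X$ satisfies the levelwise CLT and
\begin{equation}\label{eq:tower}
 \sum_{k\ge0}\omega(1/\tau_k)<\infty,
\end{equation}
then it satisfies the joint CLT.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:WL}
A uniform process on a countable set that satisfies the levelwise WL-condition with $\sum_k\theta(1/\tau_k)<\infty$ satisfies the joint CLT.
\end{corollary}

\begin{remark}
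(1) Condition \eqref{eq:tower} is very mild. It holds if $\omega$ is bounded and, as $\delta\to0$, is dominated by a negative power of $\log\log\cdots\log(1/\delta)$, with any fixed number of logarithms.

(2) Let $Y$ be any process on $E$ with continuous marginal distribution functions $F_t$, and let $X_t=F_t(Y_t)$. Then $K_n/\sqrt n$ is the expected supremum over $t$ of the Kolmogorov distance between $F_t$ and its empirical version. Theorem~\ref{thm:ineq} reduces this to the error along a single quantile curve $t\mapsto F_t^{-1}(x)$.

(3) By Lemma~\ref{lem:WL} below, the levelwise WL-condition with $\theta(0+)=0$ implies the levelwise CLT. If all $H_x$ equal one bounded, uniformly continuous process, then $\theta(0+)=0$, and the pre-Gaussian property follows by comparison \cite[Section 3.1]{Yang}. So part (i) of Theorem~\ref{thm:clt} includes the theorem of \cite{Yang} for $w\equiv1$ and countable $E$. Part (i) is in the spirit of the criteria of Gin\'e and Zinn \cite{GZ}, which also supplement the pre-Gaussian property by a condition at small scales.
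\end{remark}

The proofs are completed at the end of the section. They chain in $x$ along the nested grids
\[
 D_k:=\{j\tau_k^{-2}:j=0,1,\dots,\tau_k^2\},\qquad\pi_kx:=\max\{y\in D_k:y\le x\},
\]
for which
\begin{equation}\label{eq:grid}
 |x-\pi_kx|^{1/2}\le1/\tau_k,\qquad|D_{k+1}|\le8^{\tau_k}.
\end{equation}
The point is that $\tau_k^{-1}(\log|D_{k+1}|)^{1/2}$ is small. Concentration therefore lets us pass from $D_k$ to the exponentially larger grid $D_{k+1}$ at the price of one level.

\subsection{The Gaussian process}

The following inequality holds for all Gaussian processes with the stated increments. To obtain the leading constant $1$, we cut the partitions of Theorem~\ref{thm:gauss}(iii) at a depth that depends on the point. This device was used for sparsification by De, Nadimpalli, O'Donnell and Servedio \cite{DNOS}.

\begin{proposition}\label{prop:gauss}
Let $F$ be finite, $m\ge0$, $M\ge1/4$, and let $W$ be a centered Gaussian process on $F\times D_m$ such that, for all $t,x,y$,
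\[
 \|W(t,x)-W(t,y)\|_2\le|x-y|^{1/2},\qquad\E\max_{s\in F}|W(s,x)|\le M .
\]
Then $\E\max_{t,x}|W(t,x)|\le(m-\log^*m+C)M$.
\end{proposition}

\begin{proof}
Let $T_x=\{\pm W(t,x):t\in F\}$, $S_k=\bigcup_{x\in D_k}T_x$ and $Y_k=\max_{g\in S_k}g$. We have $\E Y_0\le2M$. By \eqref{eq:gmax} and \eqref{eq:grid},
\[
 \E Y_{k+1}-\E Y_k\le\E\max_{x\in D_{k+1}}\max_t|W(t,x)-W(t,\pi_kx)|\le2M+C\tau_k^{-1/2}.
\]
Therefore
\begin{equation}\label{eq:crude}
 \E Y_k\le C(k+1)M ,
\end{equation}
and we may assume that $m$ exceeds any given absolute constant.

\smallskip\noindent\emph{Step 1: one link of the chain.}
Fix $1\le k<m$. We construct a map $\phi_k:S_{k+1}\to S_k$ and a random variable $R_k\ge0$ with $\E R_k\le C\eps_k$ such that, for all $g\in S_{k+1}$,
\begin{equation}\label{eq:link}
 \|g-\phi_k(g)\|_2\le\eps_k\tau_k^{-1/2},\qquad g\le\phi_k(g)+M-\tfrac12\|\phi_k(g)\|_2+R_k .
\end{equation}
Here $\eps_k=C_1M/k^2$ and $C_1$ is absolute.

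Apply Theorem~\ref{thm:gauss}(iii) to $S_k$, and let $Q_i$ contain one point from each cell of $\mathcal A_i$. Let $J$ consist of the $k^3$ consecutive integers starting at $\log_2\tau_k$. Every $g\in S_{k+1}$ is within $1/\tau_k$ of some $s\in S_k$. By \eqref{eq:crude}, some $i\in J$ satisfies $2^{i/2}\diam A_i(s)\le CM/k^2$. Moreover $2^{i/2}/\tau_k\le2^{k^3/2}\tau_k^{-1/2}\le C/k^2$. So, if $C_1$ is large enough, there are $i\in J$ and $z\in Q_i$ with
\[
 \|g-z\|_2\le r_i:=\eps_k2^{-i/2}.
\]
Put $\phi_k(g)=z$. As $2^i\ge\tau_k$, the first part of \eqref{eq:link} holds.

Consider a triple $(x,i,z)$ with $x\in D_{k+1}$, $i\in J$, $z\in Q_i$, for which the set $B=\{g\in T_x:\|g-z\|_2\le r_i\}$ is not empty. Let
\[
 Z=Z_{x,i,z}=\max_{g\in B}(g-z),\qquad Z'=\max_{g\in B}(z-g).
\]
These two variables have the same law, and their variance is at most $r_i^2$. Hence $\E\min(Z,Z')=\E Z-\frac12\E|Z-Z'|\ge\E Z-r_i$. Whatever the sign of $z$, we have $\max_{g\in B}|g|\ge|z|+\min(Z,Z')$. Since $B\subset T_x$, taking expectations gives
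\[
 \E Z\le M-\E|z|+r_i\le M-\tfrac12\|z\|_2+\eps_k .
\]
Thus the second part of \eqref{eq:link} holds with
\[
 R_k:=\eps_k+\max_{(x,i,z)}(Z_{x,i,z}-\E Z_{x,i,z})_+ .
\]
For a given $i$ there are at most $8^{\tau_k}2^{2^i}\le16^{2^i}$ triples. By Theorem~\ref{thm:gauss}(i), for $u\ge4$,
\[
 \P(R_k>(1+u)\eps_k)\le\sum_{i\in J}16^{2^i}\exp(-u^22^{i-1})\le2e^{-u^2/4}.
\]
It follows that $\E R_k\le C\eps_k$.

\smallskip\noindent\emph{Step 2: the whole chain.}
Let $l=\log^*m$. Since $m$ is large, $1\le l\le m/2$, and $\E Y_l\le M\sqrt m/4$ by \eqref{eq:crude}. Given $g_m\in S_m$, define $g_k=\phi_k(g_{k+1})$ for $k=m-1,\dots,l$. Adding the inequalities \eqref{eq:link} and using $\tau_k\ge m$ for $k\ge l$, we get $\|g_k-g_l\|_2\le2C_1M/\sqrt m$ and
\[
 g_m\le(m-l)M+\sum_{k=l}^{m-1}R_k+\Big(g_l-\frac12\sum_{k=l}^{m-1}\|g_k\|_2\Big).
\]
Put $\sigma=(2C_1+1)M/\sqrt m$. If $\|g_l\|_2\le\sigma$, the last bracket is at most
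\[
 Y':=\max\{|g|:g\in S_l\cup\{0\},\ \|g\|_2\le\sigma\}.
\]
Otherwise $\|g_k\|_2\ge M/\sqrt m$ for all $k$, and the bracket is at most $Y_l-M\sqrt m/4\le Y_l-\E Y_l$. Consequently
\[
 \E Y_m\le(m-l)M+CM+\E Y'+(\Var Y_l)^{1/2}.
\]
Now $\log|D_l|\le3\tau_{l-1}<3m$, so \eqref{eq:gmax} gives $\E Y'\le M+\sigma\sqrt{6m}\le CM$. Finally, each $g\in S_l$ has $\|g\|_2\le2\E|g|\le2M$, so $\Var Y_l\le4M^2$.
\end{proof}

We return to the process $G$. Let $D=\bigcup_kD_k$ and
\[
 \beta_k:=\E\sup_{t\in E,\,x\in D}|G(t,x)-G(t,\pi_kx)| .
\]

\begin{lemma}\label{lem:beta}
If $\{f_{t,x}\}$ is pre-Gaussian, or if \eqref{eq:tower} holds, then $\beta_k\to0$.
\end{lemma}

\begin{proof}
The first case follows from \eqref{eq:holder} and dominated convergence, since the supremum of a bounded Gaussian process is integrable.

Assume \eqref{eq:tower}. Since $d_x\le1$, we have $\E\sup_t|G(t,x)|\le A:=1+\omega(1)<\infty$. Let $j\ge4$ and $\delta=\tau_j^{-1/2}$, so that $3\delta\le1/\tau_{j-1}$. Fix $x\in D_{j+1}$ and put $y=\pi_jx$. By Theorem~\ref{thm:gauss}(ii), there is a map $q:E\to E$ with at most $\exp(CA^2\tau_j)$ values such that $d_x(t,q(t))\le\delta$. By \eqref{eq:holder}, also $d_y(t,q(t))\le3\delta$. Hence
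\begin{align*}
 \E\sup_t|G(t,x)-G(t,y)|&\le2\omega(3\delta)+\E\max_{s\in q(E)}|G(s,x)-G(s,y)|\\
 &\le2\omega(1/\tau_{j-1})+CA\tau_j^{-1/2}.
\end{align*}
By \eqref{eq:gmax} and \eqref{eq:grid}, a bound of the same form holds with the maximum over $x\in D_{j+1}$ inside the expectation. Telescoping gives, for $k\ge4$,
\[
 \beta_k\le\sum_{j\ge k}\big(2\omega(1/\tau_{j-1})+CA\tau_j^{-1/2}\big)\longrightarrow0 .\qedhere
\]
\end{proof}

\subsection{Local modulus}

We next show that only the two finest links of the chain have to be handled for $\nu_n$ itself. After these, few enough indices remain for Lemma~\ref{lem:lind} to apply. Let
\[
 \kappa_n(h):=\sup_{|x-y|\le h}\E\sup_t|\nu_n(t,x)-\nu_n(t,y)| .
\]
If $x^-\le x\le x^+$, where $x^\pm$ are consecutive multiples of $1/n$ in $[0,1]$, then monotonicity of the empirical distribution function gives
\begin{equation}\label{eq:mono}
 \nu_n(t,x^-)-n^{-1/2}\le\nu_n(t,x)\le\nu_n(t,x^+)+n^{-1/2}.
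\end{equation}

\begin{lemma}\label{lem:reduce}
There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$ and $m=\log^*n-2$, and assume $M_n\le\sqrt{\log n}$. Then there are a set $F\subset E$ with $\log|F|\le(\log n)^7$ and a map $p:E\to F$ such that
\begin{equation}\label{eq:reduce}
 \E\sup_{t,x}|\nu_n(t,x)-\nu_n(p(t),\pi_mx)|\le4\kappa_n(\tau_m^{-2})+2\omega_n(2/\log n)+C\tau_m^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
By the choice of $m$, we have $\tau_m<\log_2n\le\tau_{m+1}<n$. In particular $(\log n)^{-1/2}\le C\tau_m^{-1/2}$. We make three replacements.

First we replace $x$ by $\pi_{m+1}x$. Let $h=n^{-1}+\tau_{m+1}^{-2}$. For large $n$, both $h\le\tau_m^{-2}$ and $h\le C(\log n)^{-2}$. By \eqref{eq:mono}, the error is at most
\[
 n^{-1/2}+\max_{(y,z)}\sup_t|\nu_n(t,y)-\nu_n(t,z)|,
\]
where $y$ is a multiple of $1/n$, $z\in D_{m+1}$ and $|y-z|\le h$. There are at most $4n^3$ such pairs. Lemma~\ref{lem:conc} with $\sigma=\sqrt h$ bounds the expected error by $2\kappa_n(\tau_m^{-2})+C(\log n)^{-1/2}$.

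Next we replace $\pi_{m+1}x$ by $\pi_mx$. Lemma~\ref{lem:conc} with $\sigma=1/\tau_m$ and $N=|D_{m+1}|$ bounds the expected error by $2\kappa_n(\tau_m^{-2})+C\tau_m^{-1/2}$.

Last we replace $t$. Suppose that $E$ contains $\lceil\exp((\log n)^4)\rceil$ points at mutual $d_x$-distances greater than $1/\log n$. By Theorem~\ref{thm:gauss}(ii), the expected maximum of $G(\cdot,x)$ over these points is at least $C^{-1}\log n$. By Lemma~\ref{lem:lind}, it is at most $M_n+Cn^{-1/6}(\log n)^6$. For large $n$ this is impossible. So, for each $x$, the set $E$ splits into at most $\exp((\log n)^4)$ cells of $d_x$-diameter at most $2/\log n$.

Take the common refinement of these partitions over $x\in D_m$. Let $F$ contain one point of each cell, and let $p(t)$ be the point chosen in the cell of $t$. Since $|D_m|\le3(\log n)^2$ for large $n$, we get $\log|F|\le(\log n)^7$. Lemma~\ref{lem:conc} with $\sigma=2/\log n$ and $N=|D_m|$ gives
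\[
 \E\max_{x\in D_m}\sup_t|\nu_n(t,x)-\nu_n(p(t),x)|\le2\omega_n(2/\log n)+C(\log n)^{-1/2}.
\]
The sum of the three bounds is \eqref{eq:reduce}.
\end{proof}

For families of at most $2|F||D_m|$ functions, the error in Lemma~\ref{lem:lind} is at most
\[
 \eta_n:=Cn^{-1/6}(\log n)^{11}.
\]

\begin{lemma}\label{lem:WL}
Under the levelwise WL-condition, for $0<\delta\le1$ we have $\sup_xN(E,d_x,\delta)<\infty$ and
\[
 \omega(\delta)\le\limsup_{n\to\infty}\omega_n(\delta)\le C\big(\theta(\sqrt\delta)+\Gamma\sqrt\delta\big).
\]
\end{lemma}

\begin{proof}
The left inequality follows from the finite dimensional CLT and monotone convergence. Write $\psi=\theta(\sqrt\delta)+\Gamma\sqrt\delta$ and fix $x$. By \eqref{eq:LWL}, $d_x\le\rho_x$.

We apply Theorem~\ref{thm:gauss}(ii) to $H_x$ twice. It covers $E$ by at most $\exp(C\Gamma^2/\delta)$ balls of $\rho_x$-radius $\sqrt\delta$, and each of these by at most $\exp(C\theta(\sqrt\delta)^2/\delta^2)$ balls of $\rho_x$-radius $\delta$. The total number $N$ of small balls satisfies $\delta\sqrt{\log2N}\le C\psi$. This proves the claim about covering numbers.

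By \eqref{eq:LWL}, every nonempty $A\subset E$ satisfies
\[
 \Big\|\sup_{s,s'\in A}|f_{s,x}-f_{s',x}|\Big\|_2\le\diam_{\rho_x}A .
\]
So Theorems~\ref{thm:gauss}(iii) and~\ref{thm:bracket} show that the expected oscillation of $\nu_n(\cdot,x)$ on a small ball is at most $C\theta(\delta)$. Let $q(t)$ be the center of a small ball containing $t$. Lemma~\ref{lem:conc} yields
\[
 \E\sup_t|\nu_n(t,x)-\nu_n(q(t),x)|\le C\psi+Cn^{-1/2}\psi^2/\delta^2 .
\]
If $d_x(s,t)\le\delta$, then $d_x(q(s),q(t))\le3\delta$. There are at most $N^2$ such pairs of centers. Lemma~\ref{lem:conc}, applied to classes with one element, bounds the expected maximum of the corresponding increments by an expression of the same form. Neither bound depends on $x$, and the lemma follows on letting $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
The variable $\nu_n(t,1/2)$ has variance $1/4$ and fourth moment at most $3/16$, so $M_n\ge1/4$ by H\"older's inequality. Since $K_n\le\sqrt n$, we may assume that $n$ is large. If $M_n>\sqrt{\log n}$, then \eqref{eq:mono} and Lemma~\ref{lem:conc} give $K_n\le2M_n+C\sqrt{\log n}\le CM_n$, which is enough.

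Otherwise Lemma~\ref{lem:reduce} applies. Both $\kappa_n$ and $\omega_n$ are bounded by $2M_n$. Together with Lemma~\ref{lem:lind}, this gives
\[
 K_n\le12M_n+C+\eta_n+\E\max_{t\in F,\,x\in D_m}|G(t,x)| .
\]
By Lemma~\ref{lem:lind} and \eqref{eq:holder}, $G$ satisfies the hypotheses of Proposition~\ref{prop:gauss} on $F\times D_m$ with $M=M_n+\eta_n$. As $m\eta_n\le C$ and $M_n\ge1/4$, we obtain $K_n\le(m-\log^*m+C)M_n$. It remains to note that $\log^*m\ge\log^*\log^*n-1$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Under the joint CLT, the class $\{f_{t,x}\}$ is pre-Gaussian, totally bounded in $L_2$ and asymptotically equicontinuous in mean \cite[Section 2.1 and Corollary 2.3.12]{VW}. Restricting to the levels gives the levelwise CLT.

By Lemma~\ref{lem:beta}, the remaining assertions follow once we show that the levelwise CLT and $\beta_k\to0$ imply the joint CLT. Let $N(\delta)=\sup_xN(E,d_x,\delta)$. We approximate $t$ by a point of a $\delta$-net for $d_x$, use \eqref{eq:holder}, and bound the maximum over the net by the Euclidean norm. This gives
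\[
 M_n\le\omega_n(\delta)+\sqrt{N(\delta)},\qquad\kappa_n(h)\le2\omega_n(2\delta)+\sqrt{hN(\delta)}\quad\text{for }h\le\delta^2/4 .
\]
Hence $M_n$ is bounded, Lemma~\ref{lem:reduce} applies for all large $n$, and the right side of \eqref{eq:reduce} tends to $0$.

Fix $k$. For $m\ge k$ we have $\pi_k\pi_m=\pi_m\pi_k=\pi_k$. Using \eqref{eq:reduce} at $x$ and at $\pi_kx$, and then Lemma~\ref{lem:lind}, we find
\begin{align*}
 \E\sup_{t,x}|\nu_n(t,x)-\nu_n(t,\pi_kx)|&\le\E\max_{t\in F,\,x\in D_m}|\nu_n(t,x)-\nu_n(t,\pi_kx)|+o(1)\\
 &\le\beta_k+o(1).
\end{align*}
Split $E$ into finitely many sets of $d_x$-diameter at most $\delta$ for every $x\in D_k$, and split $[0,1]$ according to the value of $\pi_k$. The largest oscillation of $\nu_n$ on a cell of the product partition has expectation at most $2\beta_k+|D_k|\omega_n(\delta)+o(1)$. Its upper limit is as small as we wish if we choose first $k$ and then $\delta$. Thus $\nu_n$ is asymptotically tight. Since its finite dimensional distributions converge, the joint CLT holds \cite[Theorems 1.5.4 and 1.5.6]{VW}.
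\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:WL}]
Summability forces $\theta(0+)=0$, so Lemma~\ref{lem:WL} gives the levelwise CLT. Since $\tau_k^{-1/2}\le1/\tau_{k-1}$ for $k\ge1$, the same lemma gives \eqref{eq:tower}. Now apply Theorem~\ref{thm:clt}(ii).
\end{proof}

\section{An example}\label{s:ex}

A single construction shows that the results of Section~\ref{s:main} are sharp. Part (i) below and Theorem~\ref{thm:ineq} together prove \eqref{eq:ratio}.

\begin{theorem}\label{thm:ex}
The following uniform processes on countable sets exist.
\begin{enumerate}[\upshape(i)]
\item For each $n$, a process with $K_n\ge(\log^*n-\log^*\log^*n-C)M_n$.
\item A process with $M_n\le C$ and $K_n\ge\log^*n-C$ for all $n$.
\item For each sequence $\eps_k\downarrow0$ with $\sum_k\eps_k=\infty$, a process that satisfies the levelwise WL-condition and the levelwise CLT, with
\[
 \max\{\omega(1/\tau_k),\theta(1/\tau_k)\}\le\eps_k+C2^{-k}\quad\text{for all }k\ge0,
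\]
and for which $\sup_{t,x}|\nu_n(t,x)|\to\infty$ in probability.
\end{enumerate}
\end{theorem}

\begin{remark}
In these examples $X_t$ equals a fixed uniform variable $U$ for all $t$ when $U\notin(1/4,3/4)$, and it stays in $(1/4,3/4)$ otherwise. Let $w$ be positive and continuous on $(0,1)$. The process in (iii) then satisfies \eqref{eq:WL} with $\rho_x$ in place of $\rho$ and $L=\max_{[1/4,3/4]}w^2$. Also $\sup_tw(X_t)\le\max\{w(U),\sqrt L\}$. Still, $w\nu_n$ is unbounded in probability. So for no weight can $\rho$ in the theorem of \cite{Yang} simply be replaced by a family $\rho_x$ with $\Gamma<\infty$ and $\theta(0+)=0$.
\end{remark}

The idea is to resample the observations inside an interval in many independent ways. The best of these ways raises the empirical process at the midpoint by a prescribed amount. Each way has its own tiny interval near the midpoint, and there the procedure is repeated. A level chosen after the sample is seen can collect the gain of every generation. A level fixed in advance essentially collects only one.

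Let $a_0\ge a_1\ge\dots>0$. Define
\[
 \ell_0=\tfrac12,\qquad N_k=\lceil\exp(2a_k^2/\ell_k)\rceil,\qquad\ell_{k+1}=\ell_k/(4N_k^2).
\]
Let $E$ be the set of finite words $t=(t_0,\dots,t_{k-1})$ with $1\le t_j\le N_j$, including the empty word $\emptyset$. We write $|t|$ for the length of $t$, and $ti$ for $t$ followed by the letter $i$. We write $t|k$ for the prefix of length $\min(k,|t|)$. The number $P_k$ of words of length $k$ satisfies $P_k^2\ell_k=4^{-k}/2$. Hence
\begin{equation}\label{eq:param}
 \sqrt{\ell_k}\le P_k\sqrt{\ell_k}\le2^{-k},\qquad2a_k^2/\ell_k\le\log N_k\le2a_k^2/\ell_k+\log2 .
\end{equation}

To each word $t$ we attach an open interval $I_t$ of length $\ell_{|t|}$ and midpoint $c_t$. Start with $I_\emptyset=(1/4,3/4)$. If $|t|=k$, cut the interval of length $N_k\ell_{k+1}$ centered at $c_t$ into $N_k$ equal parts, and let the $I_{ti}$ be their interiors. They are disjoint subsets of $I_t$.

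Let $U$ and all $U_{ti}$ be independent, with $U$ uniform on $(0,1)$ and $U_{ti}$ uniform on $I_t$. Put $X_\emptyset=U$ and, recursively,
\[
 \Omega_t:=\{X_t\in I_t\},\qquad X_{ti}:=\begin{cases}U_{ti}&\text{on }\Omega_t,\\ X_t&\text{off }\Omega_t.\end{cases}
\]
By induction, every $X_t$ is uniform, so $\P(\Omega_t)=\ell_{|t|}$. If $s$ extends $t$, then $X_s=X_t$ off $\Omega_t$ and $X_s\in I_t$ on $\Omega_t$. In particular $f_{s,x}=f_{t,x}$ if $x\notin I_t$.

Fix a level $x$. The words whose intervals contain $x$ form a chain $t^0,t^1,\dots$ with $|t^j|=j$, which may be finite or empty. Indices $j$ below range over this chain. For a word $t$, let $\hat t$ be its shortest prefix whose interval misses $x$, and let $\hat t=t$ if there is none. Then
\begin{equation}\label{eq:hat}
 f_{t,x}=f_{\hat t,x},\qquad\text{and $\hat t$ is either $\emptyset$ or of the form $t^ji$.}
\end{equation}
We shall also use the variables
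\[
 b_{ti,x}:=\1_{\Omega_t}\big(\1_{U_{ti}\le x}-\P(U_{ti}\le x)\big).
\]

\begin{lemma}\label{lem:M}
For all $n$, $M_n\le(1+Cn^{-1/8})a_0+C$.
\end{lemma}

\begin{proof}
Fix $x$. The variable $\bar f_j:=f_{t^ji,x}-b_{t^ji,x}$ does not depend on $i$. Both $\bar f_j-f_{t^j,x}$ and $f_{t^{j+1},x}-f_{t^j,x}$ vanish off $\Omega_{t^j}$ and have $L_2$ norm at most $\sqrt{\ell_j}$. Let $Z_j=\max_i|\nu_n(b_{t^ji,x})|$. By \eqref{eq:hat} and telescoping,
\begin{equation}\label{eq:M1}
\begin{split}
 \E\sup_t|\nu_n(t,x)|&\le\tfrac12+2\sum_j\sqrt{\ell_j}+\E\sup_jZ_j\\
 &\le C+a_0+\sum_j\E(Z_j-a_0)_+ .
\end{split}
\end{equation}
Let $p_j$ be the proportion of the $n$ copies in which $\Omega_{t^j}$ occurs. Then $Z_j\le\sqrt n\,p_j$, so $\E Z_j\le\sqrt n\,\ell_j$. The terms with $\ell_j<n^{-3/4}$ therefore contribute at most $C$ to the last sum.

For the other terms, condition on the copies of $X_{t^j}$. Hoeffding's inequality bounds the conditional probability of $\{|\nu_n(b_{t^ji,x})|>z\}$ by $2\exp(-2z^2/p_j)$. So, conditionally, $Z_j$ exceeds $\sqrt{p_j/2}\,(\sqrt{\log N_j}+u)$ with probability at most $2e^{-u^2}$. By \eqref{eq:param},
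\[
 \sqrt{(p_j/2)\log N_j}\le a_0\sqrt{p_j/\ell_j}+\sqrt{p_j}\le a_0+a_0|p_j/\ell_j-1|+\sqrt{p_j}.
\]
As $np_j$ is binomial with mean $n\ell_j$, it follows that
\[
 \E(Z_j-a_0)_+\le C\sqrt{\ell_j}+a_0(n\ell_j)^{-1/2}.
\]
Since $\ell_{j+1}\le\ell_j/4$, the sum of these bounds over $\ell_j\ge n^{-3/4}$ is at most $C+Ca_0n^{-1/8}$. Insert this in \eqref{eq:M1}.
\end{proof}

\begin{lemma}\label{lem:K}
If $\ell_m\ge1/n$, then $K_n\ge\sum_{k<m}a_k-C$.
\end{lemma}

\begin{proof}
Let $e_t$ be the average of $f_{t,y}$ over the two endpoints $y$ of $I_t$, and write $b_{ti}=b_{ti,c_t}$. Almost surely,
\[
 e_t=\1_{X_t\le\inf I_t}+\tfrac12\1_{\Omega_t}-c_t,\qquad f_{ti,c_t}=e_t+b_{ti}.
\]
Putting $r_{ti}=e_{ti}-f_{ti,c_t}$, we get for $|t|=m$
\begin{equation}\label{eq:brw}
 G(e_t)=G(e_\emptyset)+\sum_{k=1}^mG(b_{t|k})+\sum_{k=1}^mG(r_{t|k}).
\end{equation}
If $|t|=k$, the endpoints of $I_{ti}$ lie within $N_k\ell_{k+1}$ of $c_t$. So $\|r_{ti}\|_2^2\le N_k\ell_{k+1}$ by \eqref{eq:holder}, and \eqref{eq:param} gives
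\[
 \E\max_{|s|=k+1}|G(r_s)|\le(P_{k+1}N_k\ell_{k+1})^{1/2}\le2^{-k-1}.
\]

Let $s\ne s'$ be nonempty words with $|s'|\le|s|$. Then $b_{s'}$ does not depend on $U_s$, while $b_s$ has conditional mean zero given all the other uniform variables. Hence the $G(b_s)$ are independent. Their variance is $\ell_k/4$ when $|s|=k+1$. Starting from $\emptyset$, move each time to the child $s$ with the largest $G(b_s)$. The expected maximum of $N$ independent standard normal variables is at least $\sqrt{2\log N}-C$. So, by independence and \eqref{eq:param}, the step from length $k$ to length $k+1$ gains on average at least
\[
 \tfrac12\sqrt{\ell_k}\,\big(\sqrt{2\log N_k}-C\big)\ge a_k-C2^{-k}.
\]
By \eqref{eq:brw}, $\E\max_{|t|=m}G(e_t)\ge\sum_{k<m}a_k-C$. Since $P_m\le\ell_m^{-1/2}\le\sqrt n$, Lemma~\ref{lem:lind} lets us replace $G$ by $\nu_n$ at the cost of a constant. Finally, $\nu_n(e_t)\le\sup_x|\nu_n(t,x)|$.
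\end{proof}

\begin{lemma}\label{lem:theta}
$X$ satisfies the levelwise WL-condition with $\Gamma\le2a_0+C$ and $\theta(\sqrt{\ell_k})\le4a_k+C2^{-k}$ for all $k$.
\end{lemma}

\begin{proof}
Fix $x$. With independent standard normal variables $\xi_s$, $s\in E$, let
\[
 H_x(t):=\sum_{j<|\hat t|}\sqrt{\ell_j}\;\xi_{\hat t|(j+1)} .
\]
Given $t$ and $\eps$, let $k$ be the least index with $\ell_k\le\eps^2$, and put $u=\hat t|k$. Each term with $j<k$ has variance greater than $\eps^2$. So $\rho_x(s,t)\le\eps$ forces $\hat s|k=u$. If $|u|<k$, this means $\hat s=\hat t$. If $|u|=k$, then $X_{\hat s}=X_{\hat t}$ for all such $s$ off the event $\Omega_u$, whose probability is $\ell_k\le\eps^2$. In view of \eqref{eq:hat}, this proves \eqref{eq:LWL}.

Now let $k$ be arbitrary. The difference $H_x(t)-H_x(t|k)$ consists of the terms with $j\ge k$. All but the last of them have the form $\sqrt{\ell_j}\,\xi_{t^{j+1}}$, and the last has the form $\sqrt{\ell_j}\,\xi_{t^ji}$. We have $\E(\max_i|\xi_{t^ji}|-\sqrt{2\log N_j})_+\le C$, and $\sqrt{2\ell_j\log N_j}\le2a_j+2\sqrt{\ell_j}$ by \eqref{eq:param}. Therefore
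\[
 \E\sup_t|H_x(t)-H_x(t|k)|\le2a_k+C\sum_{j\ge k}\sqrt{\ell_j}\le2a_k+C2^{-k}.
\]
The case $k=0$ bounds $\Gamma$. If $\rho_x(s,t)\le\sqrt{\ell_k}$, then $\hat s|k=\hat t|k$ by the first paragraph, so $H_x(s|k)=H_x(t|k)$. This gives the bound on $\theta$.
\end{proof}

\begin{lemma}\label{lem:growth}
If $a\ge\max(1,a_0)$, then $1/\ell_k\le\tau_{k+\log^*(40a^2)}$ for all $k$. In particular $1/\ell_k\le\tau_{k+4}$ when $a_0\le1$.
\end{lemma}

\begin{proof}
Let $y_k=20a^2/\ell_k$, so that $y_k\ge y_0=40a^2\ge40$. Since $N_k\le2\exp(2a^2/\ell_k)$, we have $y_{k+1}\le16y_ke^{y_k/5}\le2^{y_k}$. The claim follows by induction, and $\log^*40=4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ex}]
(i) We may assume that $n$ is large. Take all $a_k$ equal to $a=\log^*n$, and let $m=a-1-\log^*(40a^2)$. Then $m\ge a-\log^*a-2$, and $1/\ell_m\le\tau_{a-1}<n$ by Lemma~\ref{lem:growth}. Lemmas~\ref{lem:M} and~\ref{lem:K} give $M_n\le a+C$ and $K_n\ge ma-C$. Since $m\le a$,
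\[
 \frac{K_n}{M_n}\ge\frac{ma-C}{a+C}\ge m-C .
\]

(ii) Take all $a_k$ equal to $1$. Apply Lemma~\ref{lem:M}, and Lemma~\ref{lem:K} with $m=\log^*n-5$ whenever this is positive. Lemma~\ref{lem:growth} allows this choice of $m$.

(iii) Take $a_k=c\min(1,\eps_{k+4})$, where $0<c\le1$ is a small absolute constant. By Lemma~\ref{lem:theta}, the levelwise WL-condition holds with $\Gamma\le C$ and $\theta(0+)=0$. By Lemma~\ref{lem:WL}, the levelwise CLT holds too. Since $1/\tau_{k+4}\le\ell_k$, these two lemmas bound both $\theta(1/\tau_{k+4})$ and $\omega(1/\tau_{k+4})$ by $Ca_k+C2^{-k}$. For small $c$ this is the required estimate at all indices from $4$ on. The first four indices are covered by the bound $\theta(1)+\omega(1)\le C$.

As $\sum_ka_k=\infty$, Lemma~\ref{lem:K} shows that $K_n\to\infty$. Changing one observation changes $\sup_{t,x}|\nu_n(t,x)|$ by at most $n^{-1/2}$. By the Efron--Stein inequality this supremum has variance at most $1$, so it tends to infinity in probability.
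\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
We use Bousquet's form \cite{Bou} of Talagrand's inequality. Let $S=\sup_f\sum_{i\le n}f^i$, over a countable class of centered variables with $|f|\le1$ and $\Var f\le v$. Then
\[
 \P\big(S>\E S+\sqrt{2u(nv+2\E S)}+u/3\big)\le e^{-u},\qquad u>0 .
\]
Apply this to the variables $\pm(f-\E f)/4$, $f\in\mathcal F_j$, and use $2\sqrt{u\,\E S}\le\E S+u$. We get
\[
 \P\big(Z_j>2\E Z_j+\sigma\sqrt{2u}+Cun^{-1/2}\big)\le e^{-u}.
\]
Now replace $u$ by $u+\log2N$, sum over $j$, and integrate in $u$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lind}]
The argument is that of Chatterjee \cite{Cha}. For $v\in\R^N$ let $\Psi(v)=\lambda^{-1}\log\sum_je^{\lambda v_j}$, so that $0\le\Psi(v)-\max_jv_j\le\lambda^{-1}\log N$. The third derivative of $s\mapsto\Psi(v+su)$ is $\lambda^2$ times the third central moment of the numbers $u_j$ under a probability on $\{1,\dots,N\}$. It is therefore bounded by $8\lambda^2\|u\|_\infty^3$.

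The vector $(\nu_n(f_j))_j$ is a sum of $n$ iid centered vectors of sup norm at most $4n^{-1/2}$. Replace them, one after another, by independent centered Gaussian vectors with the same covariance. The sup norm of each of these has third moment at most $Cn^{-3/2}(\log2N)^{3/2}$. In Taylor's formula the terms of order at most two cancel in expectation. So the total change in $\E\Psi$ is at most $C\lambda^2n^{-1/2}(\log2N)^{3/2}$. Take $\lambda=n^{1/6}$.
\end{proof}

\end{document}
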